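# THE PRICE OF COUPLING IN MULTI-AGENT LEARNING: SHARP PROMPT COMPLEXITY AND A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does it cost to let agents read one another's outputs? For $K$ sequential agents, existing prompt budgets pay for one agent when subtasks are independent and for all $K$ when they are dependent. We determine the cost between these extremes for averaging coupling. Each agent chooses among at most $2^d$ policies. Its expected features and reward are $a$-Lipschitz in an average of earlier features, which lie in a Euclidean unit ball. For small $\varepsilon$ and $\delta$, the minimax number of prompts under conditional-value access is $\Theta((d\Lambda^2+\log(1/\delta))/\varepsilon^2)$, with universal constants and an explicit $\Lambda=\Lambda_K(a)$. For fixed $a$, the factor $\Lambda^2$ is bounded if $a<1$, has order $\log^2K$ if $a=1$, and has order $K^{(2a-2)/(2a-1)}$ if $a>1$. One-bit agents attain the lower bound. We also study agents with local rewards whose output laws are $a$-Lipschitz in total variation in the histogram of $q\le K$ symbols. For fixed $a>1$, the sharp factor becomes $q^{1/(2a-1)}K^{(2a-2)/(2a-1)}$. At $q=K$, every fixed $a>0$ incurs the full factor $K$.

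## 1 INTRODUCTION

When every agent can read all earlier outputs, must a learner pay for every agent? Anonymous (2027) compares monolithic and modular sequential policies by the number of prompts sufficient for learning. With $d$ parameters per agent, and up to logarithms, that paper obtains $d/\varepsilon^2$ for independent subtasks and $Kd/\varepsilon^2$ for dependent ones. It gives no matching lower bounds, and its dependent budget is the same for weak and strong interactions.

**A clue from a Gaussian example.** The same paper studies linear regression with the coupling matrix

$$C^{(a)}_{ij}=\frac{a}{i-1}\,\mathbf 1\{j<i\}.$$

Its Proposition 3.9 finds a least-squares budget that is bounded in $K$ at $a=1$ and quadratic at $a=2$. That calculation uses linear responses and unbounded squared error. It leaves open what the coupling costs for nonlinear stochastic policies with bounded rewards, which are the subject of the PAC theorems.

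**Contribution.** We answer this question with matching upper and lower bounds for finite policy classes.

- **A sharp law for Euclidean averaging.** The minimax budget charges for $\Lambda_K(a)^2$ agents, where $\Lambda_K(a)=\sum_{i\le K}i^{-a/(2a-1)}$ for $a>1/2$ (Theorem 3.1). This gives order $\log^2K$ at $a=1$ and $K^{2/3}$ at $a=2$. The constants are uniform in $a$ and in the feature dimension.
- **An improvement of the dependent budget.** Under the same coupling condition, $\Lambda_K(a)^2$ replaces $K$ in the budget for Lipschitz parametric policies (Corollary 3.3). The saving is polynomial in $K$ for every fixed $a$, although the dependency graph may be complete.
- **The limit of this improvement.** When coupling is measured in total variation, the alphabet size matters. We find its exact exponent for fixed $a>1$ and local rewards (Theorem 3.4). With $K$ symbols, the original factor $K$ is necessary at every fixed positive coupling.

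**Scope and limitations.** The lower bounds apply to every learner that returns a member of the policy class. They concern the worst system with coupling at most $a$. We count prompts, and do not count rollouts or computation. Logarithmic gaps remain for continuous parameters and for histogram coupling with $a<1$.

## 2 Preliminaries and Problem Formulation

### 2.1 Sequential Multi-Agent Formulation

We use the model of Anonymous (2027). A prompt $x$ has an unknown law $\mathbb D$. Agent $i$ draws a segment $Y_i\sim\pi_{\theta_i}(\cdot\mid x,Y_{<i})$ from a finite set and earns $r_i(x,Y_{\le i})\in[0,1]$. For $\theta\in\Theta=\prod_{i\le K}\Theta_i$, put

$$f_\theta(x)=\mathbb E_\theta\Big[\frac1K\sum_{i=1}^K r_i\,\Big|\,x\Big],\qquad J(\theta)=\mathbb E_{x\sim\mathbb D}f_\theta(x).$$

A *system* consists of the policy classes and rewards. All maps are measurable.

### 2.2 Minimax Prompt Complexity

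A learner knows the system, observes $n$ independent prompts, and returns a possibly random $\widehat\theta\in\Theta$. In particular, it can evaluate every conditional value $f_\theta(x)$. Its regret is $\sup_\theta J(\theta)-J(\widehat\theta)$. An empirical maximizer maximizes $\widehat J_n(\theta)=n^{-1}\sum_t f_\theta(x_t)$.

**Definition 1 (Minimax budget).** *The minimax budget of a family of systems is the least $n$ such that each system has a learner whose regret is at most $\varepsilon$ with probability at least $1-\delta$, for every $\mathbb D$.*

The symbols $\lesssim$ and $\asymp$ hide universal constants. A subscript $a$ permits dependence on $a$.

### 2.3 Coupling Assumptions

**Assumption 1 (Finite local classes).** *There is an integer $d\ge1$ with $|\Theta_i|\le2^d$ for every $i$.*

**Assumption 2 (Euclidean coupling).** *Let $C$ be nonnegative and strictly lower triangular. There are features $Z_i=z_i(x,Y_{\le i})$ in a Euclidean unit ball and matrices $V_{ij}(\theta_i,x)$ of operator norm at most $C_{ij}$ such that, with $U_i=\sum_{j<i}V_{ij}Z_j$,*

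$$\mathbb E[Z_i\mid x,Y_{<i}]=\phi_i(\theta_i,x,U_i),\qquad \mathbb E[r_i\mid x,Y_{<i}]=\psi_i(\theta_i,x,U_i).$$

*The maps $\phi_i,\psi_i$ are $1$-Lipschitz in their last argument, on its attainable values.*

For $C=C^{(a)}$, the basic example is an $a$-Lipschitz response to the running average of the features. The assumption also allows learned, position-dependent weights. Only conditional means are constrained, so the noise may depend arbitrarily on the history.

Independent subtasks satisfy Assumption 2 with $a=0$. Every system satisfies it with $a=K$: let $Z_i$ be the indicator vector of the whole prefix and take $U_i=Z_{i-1}$. Varying $a$ therefore connects the two existing regimes.

**Assumption 3 (Histogram coupling).** *Each agent emits one of $q$ symbols and has a local reward $r_i(x,Y_i)$. Its output law is $\phi_i(\theta_i,x,h_{i-1})$, where $h_{i-1}$ is the empirical distribution of $Y_{<i}$ and $h_0$ is uniform. For all probability vectors $h,h'$,*

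$$\|\phi_i(\theta_i,x,h)-\phi_i(\theta_i,x,h')\|_1\le a\|h-h'\|_1 .$$

Write $N_{\rm E}$ for the minimax budget under Assumptions 1 and 2 with $C=C^{(a)}$. Write $N_{\rm H}$ for the budget under Assumptions 1 and 3.

## 3 Main Results

We first settle Euclidean coupling, then compare budgets, and finally treat histograms. All proofs are in the appendices.

### 3.1 Sample Complexity under Euclidean Coupling

Define

$$\Lambda_K(a)=\begin{cases}1,&0\le a\le1/2,\\[2pt] \sum_{i=1}^K i^{-a/(2a-1)},&a>1/2.\end{cases}$$

**Theorem 3.1 (Sharp budget for averaging coupling).** *There is a universal $\varepsilon_0>0$ such that, for all $K,d\ge1$, $a\ge0$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/16$,*

$$N_{\rm E}\asymp\frac{d\,\Lambda_K(a)^2+\log(1/\delta)}{\varepsilon^2}.$$

*Every empirical maximizer attains the upper bound. The lower bound holds for agents that emit one sign $Y_i$, read only the prompt and the average of earlier signs, and earn $(1+Y_i)/2$.*

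For fixed $a$, the theorem gives three phases:

$$\Lambda_K(a)^2\asymp_a\begin{cases}1,&a<1,\\ \log^2(eK),&a=1,\\ K^{(2a-2)/(2a-1)},&a>1.\end{cases}$$

The upper bound follows from an estimate for arbitrary coupling matrices. Let $G=(I-C)^{-1}$ and define the downstream sensitivity $g_i=K^{-1}\sum_jG_{ji}$.

**Proposition 3.2 (Uniform convergence from coupling).** *Under Assumptions 1 and 2, set*

$$W(C)=\min_{0\le m\le K}\Big\{\sqrt m+\sum_{i>m}g_i\big(1+\sqrt{i-1}\,\|C_{i\cdot}\|_2\big)\Big\},$$

*where $m$ is an integer. With probability at least $1-\delta$,*

$$\max_\theta|J(\theta)-\widehat J_n(\theta)|\lesssim\frac{\sqrt d\,W(C)+\sqrt{\log(2/\delta)}}{\sqrt n}.$$

*Moreover, $W(C^{(a)})\le15\Lambda_K(a)$.*

The minimum explains the exponent. Counting the first $m$ agents jointly costs $\sqrt m$, however strongly their outputs are amplified. For fixed $a>1$, charging the others by sensitivity costs $O((K/m)^{a-1})$. The two costs balance at $m=K^{(2a-2)/(2a-1)}$. The lower bound realizes this balance with an urn process that amplifies early decisions until its own noise approaches saturation.

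### 3.2 Relative Sample Efficiency

Theorem 3.1 with one agent and $Kd$ bits gives the usual budget $(Kd+\log(1/\delta))/\varepsilon^2$ for an unstructured class. At fixed confidence, the ratio of coupled to unstructured minimax budgets is therefore of order $\Lambda_K(a)^2/K$. For $a\ge2$ this is of order $K^{-1/(2a-1)}$, so the saving disappears only when $a$ reaches order $\log K$. Each budget refers to its own class optimum.

The saving extends to the parametric setting of Anonymous (2027).

**Corollary 3.3 (Lipschitz parameters).** *Replace Assumption 1 by the following. Each $\Theta_i\subset\mathbb R^d$ is compact and lies in a ball of radius $B_i$. Each segment law is $L_i$-Lipschitz in $\theta_i$ in total variation, uniformly over prompts and histories, and $L_iB_i\le L$. Under Assumption 2 with $C=C^{(a)}$, every empirical maximizer has regret at most $\varepsilon$ with probability at least $1-\delta$ once*

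$$n\gtrsim\frac{d\,\Lambda_K(a)^2\log(2+KL/\varepsilon)+\log(2/\delta)}{\varepsilon^2}.$$

All our hard instances can be parameterized by $\Theta_i=\{\pm1\}^d$. Distinct points are at distance at least $2$, so these instances satisfy the assumptions of Anonymous (2027) with one token per agent, $L_{\rm step}=1$ and $B_i=\sqrt d$. For $L\ge\sqrt d$ and small $\varepsilon,\delta$, the corollary is thus optimal up to its logarithm.

### 3.3 Cost of a Large Alphabet

Under Assumption 3, changing one earlier output moves the law of agent $i$ by at most $C^{(a)}_{ij}$ in total variation. This entrywise bound alone does not give the saving above. Define

$$D=\begin{cases}q,&0<a\le1,\\ q^{1/(2a-1)}K^{(2a-2)/(2a-1)},&a>1.\end{cases}$$

**Theorem 3.4 (Budget for histogram coupling).** *Fix $a>0$. There is $\varepsilon_a>0$ such that, for $2\le q\le K$, $d\ge1$, $0<\varepsilon\le\varepsilon_a$ and $0<\delta\le1/16$,*

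$$N_{\rm H}\gtrsim_a\frac{dD+\log(1/\delta)}{\varepsilon^2}.$$

*If $a>1$ or $q=K$, empirical maximization attains this order. If $a<1$, it attains $O_a\big((dq\log^2(1/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$.*

For $a>1$, the effective number of agents is a weighted geometric mean of $q$ and $K$. At $q=K$ it equals $K$ for every $a>0$. Hence Theorem 3.2 of Anonymous (2027) is optimal up to its logarithm even with local rewards and any fixed positive coupling.

## 4 Related Work

Table 1 compares the closest results. The earlier PAC budgets apply to more general dependence and do not use the coupling strength.

Table 1: Growth in $K$ at fixed local complexity and accuracy. Logarithms are omitted in the first two rows. The third row uses a different loss.

| Work | Type of result | $a=1$ | $a=2$ |
|---|---|---|---|
| Su & Wu (2026) | PAC upper bound | $K^3$ | $K^3$ |
| Anonymous (2027), Theorem 3.2 | PAC upper bound | $K$ | $K$ |
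| Anonymous (2027), Proposition 3.9 | Gaussian least-squares budget | $1$ | $K^2$ |
| Theorem 3.1 | Minimax PAC budget | $\log^2K$ | $K^{2/3}$ |

**Complexity of compositions.** Layerwise contraction is an established method (Maurer, 2016; Golowich et al., 2018), and Proposition 3.2 builds on it. Depth-independent bounds are known for residual networks near the identity (Yun et al., 2019) and with slowly varying weights (Marion, 2023). Our agents have unrelated parameters and discrete random outputs, and their sensitivities can grow with $K$. To our knowledge, the exponents above and their matching lower bounds are new.

**Sampling, urns, and codes.** The histogram upper bound adapts Maurey's sampling argument (Pisier, 1981). Bartlett et al. (2017) apply that argument within network layers, whereas we sample the stages themselves. Anand et al. (2024) subsample agents for mean-field reinforcement learning. Our hard instances are time-dependent versions of the urns of Hill et al. (1980). Appendix D also uses the classical majority random access code (see Ambainis et al., 2008). Liu et al. (2026) prove a different multi-agent transition, for inference-time amplification on trees.

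## 5 Concluding Discussion

For Euclidean averaging of fixed strength, the worst-case prompt budget is sublinear in the number of agents. It is bounded below $a=1$, grows as a squared logarithm at $a=1$, and is polynomial above. The form of the shared summary matters as much as the coupling strength, since a large histogram restores the full cost.

**Limitations and Future Work.** We do not determine the histogram budget at $a=1$ for general $q$, or whether the factor $\log^2(1/\varepsilon)$ is needed for $a<1$. Proposition 3.2 holds for every coupling matrix, but we prove it sharp only for $C^{(a)}$. A characterization for all matrices remains open.

## A Analytical Tools

### A.1 Standard Inequalities

For a finite family $A=(A_\theta)$ in a Hilbert space, let $w(A)=\mathbb E\max_\theta\langle\mathbf g,A_\theta\rangle$, where $\mathbf g$ is standard Gaussian on its span. We use the following facts (see Wainwright, 2019).

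- **(W1)** $w((A_\theta+B_\theta))\le w(A)+w(B)$.
- **(W2)** If $\|A_\theta-A_{\theta'}\|\le L\|B_\theta-B_{\theta'}\|$ for all pairs, then $w(A)\le Lw(B)$. This is the Sudakov–Fernique inequality.
- **(W3)** If $\|A_\theta\|\le R$ for all $\theta$ and the family is split into $M$ parts, then $w(A)$ is at most the largest width of a part plus $R\sqrt{2\log M}$. This follows from Gaussian concentration.

Regard $(f_\theta)$ as a family in the empirical $L^2$ space of $n$ prompts, with norm $\|\cdot\|_n$ and covering numbers $\mathcal N(u)$. Its Rademacher average $\mathfrak R_n$ satisfies

$$\mathfrak R_n\lesssim\frac{w(f)}{\sqrt n},\qquad \mathfrak R_n\lesssim u_0+\frac1{\sqrt n}\int_{u_0}^1\sqrt{\log\mathcal N(u)}\,du\quad(0\le u_0\le1).\tag{A.1}$$

With probability at least $1-\delta$,

$$\max_\theta|J-\widehat J_n|\le2\sup_{x_1,\dots,x_n}\mathfrak R_n+\sqrt{\log(2/\delta)/(2n)}.\tag{A.2}$$

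The regret of an empirical maximizer is at most twice the left side.

We also use three testing inequalities (Tsybakov, 2009). For two laws with divergence $\mathrm{KL}$, the two error probabilities of any test sum to at least $1-\sqrt{\mathrm{KL}/2}$ (Pinsker), and to at least $e^{-\mathrm{KL}}/2$ (Bretagnolle–Huber). If $M$ equally likely laws each have divergence at most $\kappa$ from a common law, the true one is identified with probability at most $(\kappa+\log2)/\log M$ (Fano).

### A.2 Elementary Estimates

For integers $1\le i\le t$, put $\Pi(i,t)=\prod_{l=i}^{t-1}(1+a/l)$. Then

$$\Big(\frac{t+a}{i+a}\Big)^a\le\Pi(i,t)\le2\Big(\frac ti\Big)^a.\tag{A.3}$$

The lower bound follows by summing $\log(1+a/l)\ge a/(l+a)$. For $a\ge1$, the upper bound follows from $1+a/l\le(1+1/l)^a$. For $a<1$, use $\Pi(i,t)\le((t-1)/(i-1))^a$ when $i\ge2$, and separate the first factor when $i=1$.

Write $\Lambda=\Lambda_K(a)$ and $I(y)=\int_1^yv^{a-2}\,dv$. For $a>1/2$, set

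$$\beta=\frac{a-1}{2a-1},\qquad R=K^{1-2\beta}=K^{1/(2a-1)}.$$

Then $\Lambda=\sum_{i\le K}i^{\beta-1}$ has decreasing terms. The substitution $u=v^{2a-1}$ gives $\int_1^Ku^{\beta-1}du=(2a-1)I(R)$. Hence

$$\max\{1,\,K^\beta,\,(2a-1)I(R)\}\le\Lambda\le1+(2a-1)I(R).\tag{A.4}$$

### A.3 An Urn Martingale

**Lemma A.1.** *Let $0<P_{t_0}\le\dots\le P_K$ be deterministic. Let $X_t\ge0$ be a bounded adapted process with increments in $\{0,1\}$, and let $\tau\ge t_0$ be a stopping time. Suppose that, for $t>t_0$ and on $\{\tau\ge t\}$, the increment at time $t$ equals $1$ with conditional probability $(P_t/P_{t-1}-1)X_{t-1}$. Then $M_t=P_{t_0}X_{t\wedge\tau}/P_{t\wedge\tau}$ is a martingale, and*

$$\mathbb EM_K^2\le\mathbb EX_{t_0}^2+\mathbb EX_{t_0}.$$

*Proof.* On $\{\tau\ge t\}$, the conditional mean of $X_t$ is $X_{t-1}P_t/P_{t-1}$. This gives the martingale property. The conditional variance of $M_t$ is at most

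$$P_{t_0}\frac{P_t-P_{t-1}}{P_t^2}M_{t-1}\le P_{t_0}\Big(\frac1{P_{t-1}}-\frac1{P_t}\Big)M_{t-1}.$$

Take expectations and sum over $t$. □

## B Upper Bounds for Euclidean Coupling

### B.1 Proof of Proposition 3.2

*Proof.* **A common space.** Fix prompts $x_1,\dots,x_n$. Let $\Omega$ carry a uniform index $t\in[n]$ and independent uniform variables $\omega_1,\dots,\omega_K$. For every $\theta$, generate a transcript on $x_t$, using $\omega_i$ to draw segment $i$. Define

$$\mu_i^\theta=\phi_i(\theta_i,x_t,U_i^\theta),\qquad\rho_i^\theta=\psi_i(\theta_i,x_t,U_i^\theta),\qquad\xi_i^\theta=Z_i^\theta-\mu_i^\theta.$$

These have norm at most $1$ in scalar- or vector-valued $L^2(\Omega)$, and they depend on $\theta$ only through $\theta_{\le i}$. For fixed $\theta$, the $\xi_i^\theta$ are martingale differences given $t$.

**A recursion for widths.** Put $\kappa=\sqrt{2d\log2}$ and fix $\theta_1,\dots,\theta_m$. Let $w_i$ and $w_i'$ be the widths of $(\mu_i^\theta)$ and $(\rho_i^\theta)$ as the remaining parameters vary. Both vanish for $i\le m$.

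For $i>m$, fix $\theta_i$ as well and write

$$U_i^\theta=\sum_{j<i}V_{ij}\mu_j^\theta+\sum_{j<i}V_{ij}\xi_j^\theta.$$

Each $V_{ij}$ is now a fixed operator on $L^2(\Omega)$ of norm at most $C_{ij}$. By (W1) and (W2), the first sum has width at most $\sum_jC_{ij}w_j$.

The terms of the second sum are orthogonal, so its norm is at most $\|C_{i\cdot}\|_2$. As $\theta$ varies, it takes at most $2^{d(i-1)}$ values in $L^2(\Omega)$. By (W3), its width is at most $\kappa\sqrt{i-1}\,\|C_{i\cdot}\|_2$.

Apply (W2) to $\phi_i$ and $\psi_i$, and then (W3) to the choices of $\theta_i$. For every $i$, this gives

$$\max\{w_i,w_i'\}\le b_i+\sum_jC_{ij}w_j,\qquad b_i=\kappa\big(1+\sqrt{i-1}\,\|C_{i\cdot}\|_2\big)\mathbf 1\{i>m\}.$$

Since $G=\sum_{k\ge0}C^k$ is nonnegative, $w\le Gb$ and $w'\le b+CGb=Gb$ entrywise.

**The value class.** We have $f_\theta(x_t)=\mathbb E[K^{-1}\sum_i\rho_i^\theta\mid t]$, and conditional expectation is a contraction. With $\theta_{\le m}$ fixed, the width of $(f_\theta)$ is therefore at most $\sum_ig_ib_i$. Releasing $\theta_{\le m}$ adds $\kappa\sqrt m$ by (W3). Thus $w(f)\le\kappa W(C)$, and (A.1)–(A.2) prove the first claim.

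**Averaging coupling.** For $C=C^{(a)}$ and $t\ge i$, the identity $G=I+CG$ gives $G_{t+1,i}=(a/t)\sum_{j\le t}G_{ji}$. Hence $Kg_i=\Pi(i,K)$. Also $\sqrt{i-1}\,\|C_{i\cdot}\|_2=a$ for $i\ge2$. For $1\le m\le K$, (A.3) yields

$$W\le\sqrt m+2(1+a)K^{a-1}\int_m^Ku^{-a}\,du=\sqrt m+2(1+a)I(K/m).$$

If $a\le3/4$, take $m=1$. Then $I(K)\le4$ and $W\le15$. Otherwise take $m=\lceil K^{2\beta}\rceil$. Then $K/m\le R$ and $2(1+a)\le7(2a-1)$, so (A.4) gives $W\le(\sqrt2+7)\Lambda$. □

The upper bound in Theorem 3.1 follows.

### B.2 Proof of Corollary 3.3

*Proof.* Choose an $\varepsilon/(8KL_i)$-net inside each $\Theta_i$, of size at most $(1+16KL/\varepsilon)^d$. Replacing one segment kernel at a time gives $\|f_\theta-f_{\theta'}\|_\infty\le\sum_iL_i\|\theta_i-\theta_i'\|_2$. The product net thus approximates every value function within $\varepsilon/8$.

The net inherits Assumption 2. At the stated sample size, Proposition 3.2 bounds its uniform deviation by $\varepsilon/4$. The full class then has deviation at most $\varepsilon/2$. □

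## C Lower Bound for Euclidean Coupling

A *schedule* is a sequence $1=P_0=P_1\le P_2\le\dots\le P_K$. Define

$$\Delta_t=P_t-P_{t-1},\quad\Delta=\max_t\Delta_t,\quad Q_1=\sum_{t=1}^KP_t^{-1},\quad Q_2=\sum_{t=1}^KP_t^{-2},\quad\Gamma=\frac{P_KQ_1}K\ge1.$$

Let $\operatorname{cl}$ denote clipping to $[-1/2,1/2]$. For $u\in[-1/2,1/2]^K$, consider signs $Y_t$ with partial sums $S_t$, where $S_0=0$, and

$$\mathbb E[Y_t\mid Y_{<t}]=u_t+\operatorname{cl}(\Delta_tS_{t-1}/P_{t-1}).\tag{C.1}$$

Without clipping, a change in $u_i$ would be amplified by $P_K/P_i$. We show that half of this amplification survives, and then choose a schedule that makes it large.

### C.1 Amplification Survives Clipping

**Lemma C.1.** *Let $0<\gamma\le1/2$. If $\Delta^2Q_2\le1/256$ and $\gamma\Delta Q_1\le1/4$, then throughout $[-\gamma/2,\gamma/2]^K$,*

$$\frac{\partial\,\mathbb ES_K}{\partial u_i}\ge\frac{P_K}{2P_i}.$$

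*Proof.* Let $S^+$ and $S^-$ be the chains with $Y_i$ forced to $+1$ and $-1$. Drive all other steps by common uniform variables, and put $X_t=(S_t^+-S_t^-)/2$. The conditional probability that $Y_i=1$ has derivative $1/2$ in $u_i$. The required derivative is therefore $\mathbb EX_K$.

We have $X_i=1$. Since (C.1) is nondecreasing in $S_{t-1}$, later increments of $X$ lie in $\{0,1\}$. Let $\tau$ be the first $t\ge i$ at which either chain has $\Delta|S_t^\pm|/P_t>1/2$, with $\tau=\infty$ if there is none. For $i<t\le\tau$, neither chain is clipped, so the increment probability is $\Delta_tX_{t-1}/P_{t-1}$. Lemma A.1 gives $\mathbb EM_K=1$ and $\mathbb EM_K^2\le2$. By Cauchy–Schwarz,

$$\mathbb EX_K\ge\frac{P_K}{P_i}\,\mathbb E[M_K;\tau>K]\ge\frac{P_K}{P_i}\Big(1-\sqrt{2\Pr(\tau\le K)}\Big).$$

It remains to show that $\Pr(\tau\le K)\le1/8$. We may assume $\Delta>0$. Stop either chain at the first $t\ge1$ with $\Delta|S_t|/P_t>1/2$. Through that time, the increment of $S_t/P_t$ at $t\ne i$ equals $(u_t+\xi_t)/P_t$, where $\xi_t$ is a martingale difference of variance at most $1$. The increment at $t=i$ has absolute value at most $3/2$.

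The drift contributes at most $\gamma\Delta Q_1/2\le1/8$ to $\Delta|S_t|/P_t$. The forced step contributes at most $3\Delta/2\le1/8$, because $Q_2\ge1$. Stopping thus requires the stopped martingale $\sum_{t\ne i}\xi_t/P_t$ to exceed $1/(4\Delta)$ in absolute value. By Kolmogorov's inequality, this has probability at most $16\Delta^2Q_2\le1/16$. Add the probabilities for the two chains. □

### C.2 Choosing the Schedule

**Lemma C.2.** *For all $K\ge1$ and $a\ge0$, some schedule satisfies*

$$\Delta_t\le\frac{aP_{t-1}}{t-1}\ \ (t\ge2),\qquad\Delta^2Q_2\le\frac1{256},\qquad\Delta K\lesssim P_K,\qquad\Gamma\gtrsim\Lambda.$$

*Proof.* The constant schedule works whenever $\Lambda$ is bounded by a universal constant. We may therefore assume $a>3/4$ and $K\ge K_0$. Below, $A$ is a large universal integer, and $K_0$ is chosen after $A$.

For $a\le2$, take $P_t=1$ for $t\le m$ and $P_t=\Pi(m,t)$ afterwards. The first requirement holds. By (A.3), $P_t\asymp(t/m)^a$ for $t\ge m$, so

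$$Q_2\lesssim m,\qquad\Delta_t\asymp t^{a-1}m^{-a}\ \ (t>m),\qquad\Gamma\gtrsim1+I(K/m).$$

**Case $3/4<a<1$.** Take $m=\lceil\max\{A,Ke^{-1/(1-a)}\}\rceil\le K$. Then $(K/m)^{1-a}\le e$. It follows that $\Delta\lesssim1/m\lesssim P_K/K$ and $\Delta^2Q_2\lesssim1/A$. Moreover, $I(K/m)\ge e^{-1}\log(K/m)$. Thus

$$\Gamma\gtrsim1+\min\{\log K,\,1/(1-a)\}\ge\Lambda,$$

where the last step uses $\beta\le a-1<0$ and $\Lambda\le1+\int_1^Ku^{\beta-1}du$.

**Case $1\le a\le2$.** Take $m=\lceil AK^{2\beta}\rceil$, which is at most $K$ because $2\beta\le2/3$. Then $\Delta\lesssim K^{a-1}m^{-a}\asymp P_K/K$ and

$$\Delta^2Q_2\lesssim K^{2a-2}m^{1-2a}\le1/A.$$

Also $K/m\ge R/(2A)\ge1$. The identity $I(R)=I(2A)+(2A)^{a-1}I(R/(2A))$ and (A.4) give $\Gamma\gtrsim\Lambda$.

**Case $a>2$.** Here $\beta>1/3$, so $\Lambda\asymp K^\beta$. For $a\ge\log K$ we have $K^\beta\asymp\sqrt K$. A schedule allowed for a smaller coupling is allowed for a larger one, so we may assume $a\le\log K$.

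Put $m=\lfloor K^{2\beta}/8\rfloor$ and $\lambda=1/(32\sqrt m)$. For large $K_0$, we have $m\ge\max\{1024,a\}$ and $1/m\le\lambda\le K^{-\beta}$. Set $P_t=1$ for $t\le m$ and

$$\Delta_t=\min\{aP_{t-1}/(t-1),\,\lambda\}\qquad(t>m).$$

Induction gives $P_t\ge t/m$. Hence $Q_2\le2m$ and $\Delta^2Q_2\le1/512$.

If $\Delta_t=\lambda$, then $aP_t\ge\lambda(t-1)+a\lambda\ge\lambda t$, so $\Delta_{t+1}=\lambda$. If the cap is reached by time $\lceil K/2\rceil$, it follows that $P_K\ge\lambda K/2$. Otherwise (A.3) gives

$$P_K\ge\Pi(m,\lceil K/2\rceil)\ge\Big(\frac K{4m}\Big)^a\ge R^a=K^{1-\beta}\ge\lambda K.$$

In both cases, $\Delta K\le2P_K$ and $\Gamma\ge mP_K/K\ge\sqrt m/64\gtrsim\Lambda$. □

### C.3 Proof of the Lower Bound in Theorem 3.1

*Proof.* **The system.** Take the schedule of Lemma C.2. A prompt lists pairs $(k_i,z_i)\in[d]\times\{\pm1\}$ for $i\le K$. Agent $i$ has parameter $\theta_i\in\{\pm1\}^d$, earns $(1+Y_i)/2$, and emits a sign with conditional mean

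$$\tfrac12\theta_i(k_i)z_i+\operatorname{cl}(\Delta_iS_{i-1}/P_{i-1}).$$

This mean is $a$-Lipschitz in the average of the earlier signs. Assumption 2 holds with $Z_i=Y_i$ and $V_{ij}=\Delta_i/P_{i-1}$. Assumption 3 also holds, with $q=2$.

**The prompt laws.** Put $\gamma=16\varepsilon/\Gamma$. For small universal $\varepsilon_0$, we have $\gamma\le1/2$ and $\gamma\Delta Q_1=16\varepsilon\Delta K/P_K\le1/4$. Draw $\sigma$ uniformly from $\Theta$. Given $\sigma$, the pairs are independent, $k_i$ is uniform, and $\mathbb E[z_i\mid k_i]=\gamma\sigma_i(k_i)$.

The pair $(k_i,z_i)$ is independent of $Y_{<i}$. Averaging over the prompt therefore gives (C.1) with $u_i=\gamma\langle\theta_i,\sigma_i\rangle/(2d)$. Also $J=1/2+\mathbb ES_K/(2K)$. Integrating Lemma C.1 gives

$$J(\sigma)-J(\theta)\ge\frac{\gamma\Gamma}4H=4\varepsilon H,\qquad H=\frac1{Q_1}\sum_{i=1}^K\frac{\#\{k:\theta_i(k)\ne\sigma_i(k)\}}{dP_i}\in[0,1].$$

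**Testing the coordinates.** Flipping one coordinate of $\sigma$ changes the prompt law by divergence

$$\frac\gamma d\log\frac{1+\gamma}{1-\gamma}\le\frac{4\gamma^2}d.$$

Suppose $n\le d/(32\gamma^2)$. By Pinsker's inequality, every learner gets each coordinate wrong with probability at least $3/8$. Thus $\mathbb EH\ge3/8$ and $\Pr(H>1/4)\ge1/6$. For some $\sigma$, regret exceeds $\varepsilon$ with probability at least $1/6>\delta$. Hence

$$N_{\rm E}\ge\frac{d\,\Gamma^2}{8192\,\varepsilon^2}\gtrsim\frac{d\Lambda^2}{\varepsilon^2}.$$

**The confidence term.** Let the prompt be one sign $z$ with mean $8\varepsilon\sigma$, where $\sigma\in\{\pm1\}$. Let agent $i$ ignore the history and have mean $\theta_i(1)z/2$. Then $J=1/2+2\varepsilon\sigma K^{-1}\sum_i\theta_i(1)$, so regret at most $\varepsilon$ identifies $\sigma$. The Bretagnolle–Huber inequality gives $4\delta\ge e^{-256n\varepsilon^2}$. For $\delta\le1/16$, this forces $n\gtrsim\log(1/\delta)/\varepsilon^2$. The larger of the two lower bounds is at least half their sum. □

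## D Histogram Coupling

### D.1 Proof of the Upper Bounds in Theorem 3.4

*Proof.* For $q=K$, apply Hoeffding's inequality and a union bound over the at most $2^{Kd}$ policies. For $a\ne1$, we approximate the system using a random subset of its agents.

**The sampled system.** Put $b=(1+a)/2$, fix a real $s>0$, and let $p_j=\min\{1,(s/j)^b\}$. Draw independent $\chi_j\sim\operatorname{Bernoulli}(p_j)$, independently of the transcript.

Fix $\theta$ and $x$. Let $Z_j$ be the indicator vector of $Y_j$, with conditional mean $\mu_j$. For $j\le s$, put $\widetilde Z_j=Z_j$. For $j>s$, put

$$\widetilde\mu_j=\phi_j(\theta_j,x,\widetilde h_{j-1}),\qquad\widetilde Z_j=\frac{\chi_j}{p_j}\widetilde\mu_j.$$

Here $\widetilde h_i$ is $\sum_{j\le i}\widetilde Z_j$ normalized to unit mass, or the uniform vector if the sum is zero. Define

$$\widetilde f_{\theta,\chi}(x)=\mathbb E\Big[\frac1K\sum_j\langle r_j(x,\cdot),\widetilde Z_j\rangle\,\Big|\,\chi\Big].$$

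This function depends on $\theta$ only through the blocks with $\chi_j=1$.

**Approximation error.** For $j>s$, write

$$Z_j-\widetilde Z_j=(\mu_j-\widetilde\mu_j)+\zeta_j,\qquad\zeta_j=(Z_j-\mu_j)-(\chi_j/p_j-1)\widetilde\mu_j.$$

The two terms of $\zeta_j$ are centered and independent given the past. Thus the $\zeta_j$ are martingale differences, and both $\mathbb E\|\zeta_j\|_2^2$ and $\mathbb E\langle r_j,\zeta_j\rangle^2$ are at most $1/p_j$. Set

$$v_i^2=\sum_{s<j\le i}\frac1{p_j}\le i\Big(\frac is\Big)^b,\qquad E_i=\sum_{s<j\le i}\big(\mathbb E\|\mu_j-\widetilde\mu_j\|_1^2\big)^{1/2}.$$

Normalizing $i^{-1}\sum_{j\le i}\widetilde Z_j$ moves it by $i^{-1}|\sum_{s<j\le i}(\chi_j/p_j-1)|$ in $\ell_1$. This quantity has $L^2$ norm at most $v_i/i$. Using $\|\cdot\|_1\le\sqrt q\,\|\cdot\|_2$ for the martingale term, we obtain

$$\big(\mathbb E\|h_i-\widetilde h_i\|_1^2\big)^{1/2}\le\frac{E_i+2\sqrt q\,v_i}i .$$

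Assumption 3 then gives $E_{i+1}\le(1+a/i)E_i+2a\sqrt q\,v_i/i$, with $E_1=0$. By (A.3) and Jensen's inequality,

$$\big(\mathbb E_\chi|f_\theta(x)-\widetilde f_{\theta,\chi}(x)|^2\big)^{1/2}\le\frac{v_K+E_K}K\le\frac{v_K}K+4a\sqrt q\,K^{a-1}s^{-b/2}\sum_{s<i<K}i^{3(1-a)/4-1}.\tag{D.1}$$

The error is zero if $s\ge K$. Comparing sums with integrals gives two cases.

- If $a>1$ and $s\ge1$, the error is $O_a(\sqrt q\,K^{a-1}s^{1/2-a})=O_a((D/s)^{a-1/2})$, and $\sum_jp_j\lesssim_as$.
- If $a<1$, the error is $O_a\big(\sqrt{q/(s^bK^{1-b})}\big)$, and $\sum_jp_j\lesssim_as^bK^{1-b}$.

For every $u\in(0,1]$, we can therefore choose $s$ so that the error is at most $u$ for all $\theta,x$, and

$$\sum_jp_j\lesssim_a\begin{cases}Du^{-2/(2a-1)},&a>1,\\ qu^{-2},&a<1.\end{cases}\tag{D.2}$$

**Entropy.** Fix $n$ prompts and a set $\mathcal P\subset\Theta$ whose value functions are more than $4u$ apart in $\|\cdot\|_n$. For each $\theta$, two applications of Markov's inequality show that

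$$\|f_\theta-\widetilde f_{\theta,\chi}\|_n\le2u\quad\text{and}\quad\sum_j\chi_j\le4\sum_jp_j$$

hold together with probability at least $1/2$. Some $\chi$ thus works for at least half of $\mathcal P$. No two of those parameters agree on all sampled blocks, since their value functions would then be within $4u$. Hence $\log_2|\mathcal P|\le1+4d\sum_jp_j$.

A maximal packing is a cover, so we may insert (D.2) into (A.1). For $a>1$, the integral converges at zero and $\mathfrak R_n\lesssim_a\sqrt{dD/n}$. For $a<1$, take $u_0$ to be a small multiple of $\varepsilon$. The integral is then $O_a(\sqrt{dq}\log(1/\varepsilon))$. Now apply (A.2). □

### D.2 Proof of the Lower Bound in Theorem 3.4

The construction has three groups of agents. Writers place a codeword in the histogram, readers turn it into a weak signal, and amplifiers make that signal affect a constant fraction of the rewards.

*Proof.* The binary systems of Appendix C give the confidence term. They also give the whole bound when $q$ is bounded in terms of $a$, by (A.4). We may therefore assume that $q$ exceeds a large constant depending on $a$.

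**Sizes.** Put $m=\lfloor q/4096\rfloor\ge64$.

- If $a>1$, let $\ell$ be the largest odd integer at most $D/q$, and put $k=1024\ell$.
- If $a\le1$, put $\ell=1$ and $k=\lfloor K/(4m)\rfloor$.

Let $s=mk$. Since $q\le D\le K$, both choices satisfy $k\ge1024\ell$, $s\le K/4$ and $m\ell\asymp D$.

Choose a code $\Sigma\subset\{\pm1\}^m$ with pairwise $\ell_1$ distances at least $m/2$ and $\log|\Sigma|\ge m/8$. Greedy selection and Hoeffding's inequality provide one. For $\sigma\in\Sigma$, define

$$t_\sigma(v)=\min\{1,(2-8\|v-\sigma\|_1/m)_+\}.$$

At most one of these functions is positive at any $v$. For any signs $z_\sigma$, the function $T(v)=\sum_\sigma z_\sigma t_\sigma(v)$ is $8/m$-Lipschitz in $\ell_1$. Indeed, if $t_\sigma(v)$ and $t_{\sigma'}(v')$ are positive and $\sigma\ne\sigma'$, their sum is at most $8\|v-v'\|_1/m$.

**The system.** A prompt consists of a pair $(l,e)\in[d]\times[\ell]$ and signs $(z_\sigma)_{\sigma\in\Sigma}$. The symbols used are $(c,\pm)$ for $c\in[m]$, two stars $\star_\pm$, and a blank. The reward is $1$ for $\star_+$, $0$ for $\star_-$, and $1/2$ otherwise. We will choose a matrix $B\in\{\pm1\}^{\ell\times k}$ and a number $0<\eta\le\min\{a,1\}/(128\sqrt\ell)$.

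1. The first $s$ agents are *writers*, indexed by $(c,j)\in[m]\times[k]$. Writer $(c,j)$ has parameter $\theta_{cj}\in\{\pm1\}^d$ and emits $(c,B_{ej}\theta_{cj}(l))$.
2. The next $s$ agents are *readers*. Reader $i$ forms $v\in[-1,1]^m$ by clipping each number
$$\frac{4\sqrt\ell}k\,(i-1)\big(h_{i-1}(c,+)-h_{i-1}(c,-)\big)$$
to $[-1,1]$. It emits $\star_{\operatorname{sign}T(v)}$ with probability $\eta|T(v)|$, and otherwise a blank.
3. The remaining agents are *amplifiers*. They emit each $\star_\pm$ with probability $\min\{1/2,ah_{i-1}(\star_\pm)\}$, and otherwise a blank.

We check Assumption 3. Writers ignore the history. For readers, the maps from $h$ to $v$, from $v$ to $T$, and from $T$ to the output law have Lipschitz constants at most $8m\sqrt\ell$, $8/m$ and $2\eta$. Their product is at most $a$.

For amplifiers, each star probability changes by a multiple in $[0,a]$ of its histogram change. If the two changes have the same sign, the $\ell_1$ change in the output law is twice the absolute value of their sum. Otherwise it is twice the larger absolute value. Both quantities are at most $a\|h-h'\|_1$.

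All readers compute the same deterministic vector $v=v(\theta,l,e)$, so at most one kind of star appears. Let $F(t)$ be the expected fraction of stars when each reader emits one with probability $\eta t$. Then $F(0)=0$, and monotone coupling shows that $F$ is nondecreasing. We have

$$f_\theta(x)=\frac12+\frac12\sum_\sigma z_\sigma F\big(t_\sigma(v(\theta,l,e))\big).\tag{D.3}$$

**Amplification.** We choose $\eta$ so that $F(1)\gtrsim_a1$. For $a\le1$, take $\eta=a/128$. Since $s\ge K/8$, the readers alone give $F(1)\ge\eta/8$.

For $a>1$, take $\eta=c_a/\sqrt\ell$. Put $\nu=\eta s$ and $P_t=\Pi(2s,t)$. Since $s\asymp D$ and $\ell\asymp D/q$, (A.3) gives

$$\nu\asymp c_a\sqrt{qD},\qquad\nu P_K\asymp_ac_a\sqrt q\,D^{1/2-a}K^a=c_aK.$$

Choose $c_a\le1/128$ small enough that $K/(2aP_K)\ge6\nu$. Then take $q$ large enough that $\nu\ge1$.

Let $X_t$ count stars through time $t$, so that $X_{2s}$ is binomial with mean $\nu$. Let $\tau$ be the first $t\ge2s$ with $aX_t/t>1/2$. Lemma A.1 gives $\mathbb EM_K=\nu$ and $\mathbb EM_K^2\le\nu^2+2\nu\le3\nu^2$. Since $P_t/t$ is nondecreasing, on $\{\tau\le K\}$ we have

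$$M_K>\frac\tau{2aP_\tau}\ge\frac K{2aP_K}\ge6\nu.$$

Thus $\mathbb E[M_K;\tau\le K]\le\nu/2$. It follows that $KF(1)\ge P_K\,\mathbb E[M_K;\tau>K]\ge\nu P_K/2\gtrsim_aK$.

**The prompt laws.** Put $\gamma=8\varepsilon/F(1)$, which is at most $1/2$ for small $\varepsilon_a$. Draw independent uniform hidden words $\sigma_{le}\in\Sigma$. In a prompt, $(l,e)$ is uniform and the signs $z_\sigma$ are conditionally independent. The sign indexed by $\sigma_{le}$ has mean $\gamma$, and all others have mean zero. By (D.3),

$$J(\theta)=\frac12+\frac{4\varepsilon}{d\ell}\sum_{l,e}\frac{F\big(t_{\sigma_{le}}(v(\theta,l,e))\big)}{F(1)}.\tag{D.4}$$

**A good policy exists.** Given the hidden words, use majority encoding:

$$\theta^\star_{cj}(l)=\operatorname{sign}\sum_{e=1}^\ell B_{ej}\,\sigma_{le}(c).$$

Temporarily draw $B$ uniformly at random. For fixed $l,e,c$ and fixed hidden words, the signs $\sigma_{le}(c)B_{ej}\theta^\star_{cj}(l)$ are independent over $j$. Each has mean $\mathbb E|S|/\ell$, where $S$ is a sum of $\ell$ fair signs. Since $\mathbb ES^2=\ell$ and $\mathbb ES^4\le3\ell^2$, Hölder's inequality shows that this mean is at least $1/(2\sqrt\ell)$.

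By Chebyshev's inequality, their sum falls below $k/(4\sqrt\ell)$ with probability at most $16\ell/k\le1/64$. Outside this event, $v_c=\sigma_{le}(c)$. Hence $\mathbb E\|v-\sigma_{le}\|_1\le m/32$, and Markov's inequality gives $t_{\sigma_{le}}(v)=1$ with probability at least $3/4$. We can therefore fix $B$ so that, averaging over the hidden words,

$$\mathbb E\max_\theta J(\theta)\ge\tfrac12+3\varepsilon.$$

**The learner cannot find it.** Suppose $n\le d\ell m/(64\gamma^2)$. Fix $(l,e)$ and condition on the other hidden words. Compare each possible sample law with the law in which all signs for this pair are fair. The divergence is at most $n\gamma^2/(d\ell)\le m/64$. By Fano's inequality, $\sigma_{le}$ can be guessed with probability at most

$$\frac{m/64+\log2}{m/8}\le\frac14.$$

The learner's output defines such a guess, namely the unique $\sigma$, if any, with $t_\sigma(v(\widehat\theta,l,e))>0$. Thus (D.4) gives $\mathbb EJ(\widehat\theta)\le1/2+\varepsilon$.

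The regret lies in $[0,4\varepsilon]$ and has mean at least $2\varepsilon$. It therefore exceeds $\varepsilon$ with probability at least $1/3$, and the same holds for some fixed choice of hidden words. Consequently,

$$N_{\rm H}\ge\frac{d\ell m}{64\gamma^2}\gtrsim_a\frac{dD}{\varepsilon^2}.\qquad\square$$
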